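# Maximizing Social Welfare in Competitive Diffusion When Users Have Their Own Tastes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the utility-driven independent cascade (UIC) model, $m$ items spread through a network of $n$ users, and a host chooses seeds to maximize the total utility of what users adopt. Existing guarantees assume that one draw of the utility noise is shared by the whole network, so that everyone has the same preferences. We let every user draw her own noise, independently for each item.

Our main result is a comparison inequality that holds on every network. Under pure competition, welfare is at most that of a process without blocking, in which a user's decisions to forward different items may be correlated in any way.

We use it to study campaigns with no fixed seeds and Gaussian noise of a common variance. For purely competing items with nonnegative mean utilities and equal budgets, we approximate welfare within a factor $O(\log^{3/2}m)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this does not extend to partial competition. For identical items of mean utility zero, the best factor is $\Theta(\sqrt{\log m})$ if a user can hold one item, and $\Theta(m)$ if she can hold two. Under the same assumption, a fixed valuation admits a constant factor for all prices, negative ones included, exactly when no item's marginal value exceeds its standalone value.

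## 1. Introduction

Influence maximization (IM) asks for a few seed users whose cascade reaches as much of a network as possible [10]. Banerjee, Chen and Lakshmanan [3, 4] gave the problem an economic objective. In their UIC model, each user adopts the best bundle among the items she has heard of, and the host maximizes social welfare.

For complementary items they obtained a $(1-1/e-\epsilon)$-approximation [3]. For competing items they obtained the ratio $\frac{u_{\min}}{u_{\max}}(1-1/e-\epsilon)$, where $u_{\min}$ and $u_{\max}$ measure the worst item and the best bundle. They also obtained $\frac1m(1-1/e-\epsilon)$ when no seeds are fixed in advance, and ruled out a constant ratio when some are [4].

In these results the noise is drawn once for the entire network, so no two users ever disagree about an item. Random-utility models, including the one [5] from which [4] learns its utilities, allow such disagreement. Personalized noise is raised in [3, §3.3.2], with the remark that the guarantee there does not survive it. We know of no published guarantee for it.

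Personal tastes affect how far items travel. A user who rejects one item may accept the next, so variety extends a cascade. On the other hand, an item can occupy a user, block its competitors, and then be rejected one step later.

Analyzing the items separately can lose a factor of order $m$. For example, seed the head of a path with $m$ items, each acceptable to each user with probability $1/2$. Without competition, the user at distance $\log_2 m$ hears of some item with constant probability. If users hold only one item, this probability is at most $2/m$.

Our contributions are as follows. No seeds are fixed unless we say so.

- **A comparison inequality (Theorem 1).** Under pure competition, the multi-item process is bounded by a percolation that needs only one random number per user. The inequality holds on every directed graph and loses no constant factor.

- **Algorithms for pure competition (Theorems 4 and 5).** For Gaussian noise of a common variance and nonnegative mean utilities, we achieve the factor $O(\sqrt{\log m}\,\log(2B/b_{\min}))$, however far apart the utilities are. Here $B$ is the total budget and $b_{\min}$ the smallest positive budget. If all items are acceptable with the same probability, we recover the ratio $\frac{u_{\min}}{u_{\max}}(1-1/e-\epsilon)$, even with fixed seeds.

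- **A separation of pure from partial competition (Theorem 2).** The last ratio is optimal up to a constant, already for identical items. If users can hold two items, the factor $m/11$ is NP-hard, although $u_{\max}/u_{\min}=O(\sqrt{\log m})$.

- **A dichotomy for valuations (Theorems 3 and 6).** If no marginal value exceeds the item's standalone value, the factor $O(m)$ is achievable. For every other valuation, with Gaussian noise, some prices make the factor $n^{\Omega(1)}$ NP-hard. For non-additive supermodular valuations, positive prices suffice. Complementary items, the easy case under shared noise, thus become the hardest case.

Section 2 covers earlier work and §3 defines the model. Section 4 proves the inequality and the hardness results, §5 gives the algorithms, and §6 lists what remains open.

## 2. Background & Related Work

**One item IM.** Under the independent cascade model, spread is an average of coverage functions [10]. Greedy selection [17] on sampled reverse reachable (RR) sets [6] gives a $(1-1/e-\epsilon)$-approximation. Schoenebeck and Tao [19] proved polynomial hardness for every fixed 2-quasi-submodular local influence function. Theorem 3 is similar in spirit, but for a fixed valuation.

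**Multiple item IM.** The Com-IC model of Lu et al. [14] gives users private thresholds for two items, and that paper introduced sandwich bounds by submodular functions. Tong et al. [20] prove hardness and data-dependent guarantees for one new cascade, when each node has its own tie-breaking rule. Tsaras et al. [21] allow user preferences, but awareness of each product spreads without blocking. None of these works maximizes welfare.

**Social welfare maximization.** The closest works are [3, 4]. Our Corollary 1 is the counterpart of Lemma 2 of [4]. With shared noise the upper bound in that lemma is immediate, whereas here it is the main difficulty. Theorems 5 and 6 adapt the algorithms SeqGRD and MaxGRD of [4].

**Tools from elsewhere.** Comparing percolation models one node at a time goes back to McDiarmid [15] and Kuulasmaa [13]. In those comparisons, independent transmissions reach further than transmissions governed by a shared coin. Theorem 1 uses competition to obtain a bound in the opposite direction. Encoding an independent set by products that displace one another is an idea from assortment optimization [1]. Lemma 4 is a form of Moore–Shannon amplification [16].

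## 3. UIC Model with Personal Tastes

**Utilities.** The network is a directed graph $G=(V,E,p)$ with $n$ nodes, and the items are $[m]$. There is a valuation $\mathcal V$ with $\mathcal V(\emptyset)=0$ and an additive price $\mathcal P$. The *mean utility* is $\bar{\mathcal U}=\mathcal V-\mathcal P$. User $v$ has utility
$$\mathcal U_v(T)=\bar{\mathcal U}(T)+\sum_{j\in T}\mathcal N_v(j).$$
The *tastes* $\mathcal N_v(j)\sim\mathcal D_j$ are independent over both $v$ and $j$. Each $\mathcal D_j$ has mean zero and no atoms, so ties have probability zero. We write $T+j$ and $T-j$ for adding and removing an item.

**Diffusion.** The dynamics are those of [3, 4]. An allocation $\mathcal S$ gives item $j$ a set $S_j$ of at most $b_j$ seeds, where $0\le b_j\le n$. Each edge $e$ is independently *live* with probability $p_e$.

At time 1, seeds are offered their items. An item adopted at time $t$ is offered along live edges at time $t+1$. A user's *desire set* contains everything offered to her so far. At each step she adopts the best subset of it that contains her earlier adoptions. Her utility therefore never decreases, and two further facts hold for her current adoption set $T$:

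- **(F1)** If she has just adopted $j$, then $\mathcal U_v(T)>\mathcal U_v(T-j)$.
- **(F2)** If $j\notin T$ is in her desire set, then $\mathcal U_v(T+j)<\mathcal U_v(T)$.

Let $\mathcal A(v)$ be her final adoption set.

**Problem 1.** Find an allocation that maximizes $\rho(\mathcal S)=\sum_v\mathbb E[\mathcal U_v(\mathcal A(v))]$.

We write OPT for the optimum. Approximating *within factor $r$* means reaching $\mathrm{OPT}/r$. We call factor $r$ *NP-hard* if it is NP-hard to distinguish $\mathrm{OPT}>r\theta$ from $\mathrm{OPT}\le\theta$. With Gaussian noise, welfare in our reductions can be estimated by simulation, so this excludes randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Kinds of competition.** Users have *capacity $d$* if utility is additive on sets of at most $d$ items and larger sets cannot be adopted. *Pure competition* is capacity 1. A valuation is *boost-free* if
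$$\mathcal V(T+j)\le\mathcal V(T)+\mathcal V(j)\quad\text{for all }T\text{ and }j\notin T.$$
Submodular and subadditive valuations are boost-free.

**Notation.** Item $j$ is *acceptable* to $v$ if $\mathcal U_v(j)>0$, which has probability $q_j$. Put
$$F(T)=\mathbb E\Big[\max_{j\in T}\mathcal U_v(j)^+\Big],\qquad u_j=F(\{j\}),\qquad u_{\min}=\min_ju_j,\qquad u_{\max}=\mathbb E\big[\max_T\mathcal U_v(T)\big],$$
with $F(\emptyset)=0$. Under pure competition, $u_{\max}=F([m])$.

Let each node independently *relay* with probability $q$. Define $\sigma_q(S)$ as the expected number of nodes $v$ joined to $S$ by a live path on which every node other than $v$ relays. Paths of length zero count.

## 4. Properties of UIC with Personal Tastes

### 4.1 A comparison inequality

Give every node $x$ a random *pass set* $C_x\subseteq[m]$ with $\Pr[j\in C_x]=q_j$ for all $j$. Pass sets are independent of each other, of the edges and of the tastes. Within one pass set, the items may be dependent in any way.

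For a family $X=(X_x)$ of itemsets, let $K_v(X)$ be the set of items $j$ for which some live path from $S_j$ to $v$ has $j\in X_x$ at every node $x\ne v$. Thus $K_v(C)$ is what $v$ would be offered if every node forwarded all the items it received that lie in its pass set.

**Theorem 1.** *Under pure competition, for every network, allocation, node $v$ and choice of pass-set distributions,*
$$\mathbb E[\mathcal U_v(\mathcal A(v))]\le\mathbb E[F(K_v(C))].$$

We first analyze a single decision. For a vector $y$, write $y(T)=\prod_{j\in T}y_j$.

**Lemma 1.** *Let $y_j\in[1-q_j,1]$ for all $j$, let $R$ and $O$ be disjoint itemsets, and let $C$ be a pass set. A user whose tastes are independent of $C$ picks an acceptable item of $O$ if there is one. Put $X=\{j\}$ if she picks $j$, and $X=C\setminus(R\cup O)$ if there is none. Then $\mathbb E[y(X)]\ge\mathbb E[y(C\setminus R)]$.*

*Proof.* We may assume that she picks an acceptable item with the smallest $y_j$, since this can only lower $y(X)$. We use induction on $|O|$. For $O=\emptyset$ there is equality.

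Otherwise, let $j$ be the item of $O$ that she considers first, and put $Y=y(C\setminus(R+j))\in[0,1]$. Item $j$ is acceptable with probability $q_j$, independently of the other items. The induction hypothesis for $(R+j,\,O-j)$ gives
$$\mathbb E[y(X)]\ge q_jy_j+(1-q_j)\,\mathbb EY.$$
Next, $\mathbb E[Y\mathbf 1_{j\in C}]\ge q_j-(1-\mathbb EY)$. Using this and then $1-y_j\le q_j$, we get
$$\begin{aligned}
\mathbb E[y(C\setminus R)]&=\mathbb EY-(1-y_j)\,\mathbb E[Y\mathbf 1_{j\in C}]\\
&\le\mathbb EY-(1-y_j)q_j+q_j(1-\mathbb EY)\\
&=q_jy_j+(1-q_j)\,\mathbb EY.\qquad\square
\end{aligned}$$

*Proof of Theorem 1.* Fix the live edges. Consider the *silent* diffusion, in which $v$ never adopts, and let $D$ be the set of items eventually offered to $v$.

The real and silent diffusions agree until $v$ adopts, so $\mathcal A(v)\subseteq D$. Since $D$ is independent of the tastes of $v$, her expected utility is at most $\mathbb E[F(D)]$.

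By independence across items,
$$F(T)=\int_0^\infty\Big(1-\prod_{j\in T}\Pr[\mathcal U_v(j)\le t]\Big)\,dt,$$
and the factor for $j$ lies in $[1-q_j,1]$. It therefore suffices to prove
$$\mathbb E[z(D)]\ge\mathbb E[z(K_v(C))]\quad\text{whenever }z_j\in[1-q_j,1]\text{ for all }j.\tag{1}$$

**A potential.** Run the silent diffusion one update at a time, taking simultaneous updates in a fixed order. In an update, a node $x\ne v$ that has adopted nothing receives a nonempty set $O$ of items not offered to it before. Only then do we reveal its tastes for $O$. There are at most $nm$ updates.

Let $R_x$ be the set of items that $x$ has rejected so far. Define
$$X_x=\begin{cases}\{j\}&\text{if $x$ has adopted $j$,}\\ C_x\setminus R_x&\text{otherwise,}\end{cases}
\qquad\qquad Z=\mathbb E_C\big[z(K_v(X))\big].$$
The pass sets are never revealed, so $Z$ is a function of the history of the diffusion.

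**The potential is a submartingale.** Consider an update at $x$. Condition on the history and on all pass sets other than $C_x$.

Whether $j\in K_v(X)$ depends only on which nodes have $j$ in their sets, and the dependence is monotone. Hence there are disjoint sets $K_0$ and $P$, independent of $X_x$, such that
$$K_v(X)=K_0\cup(P\cap X_x).$$
It follows that $z(K_v(X))=z(K_0)\,y(X_x)$, where $y_j=z_j$ for $j\in P$ and $y_j=1$ otherwise.

Before the update, $X_x=C_x\setminus R_x$. After it, $X_x$ is the random set of Lemma 1 with $R=R_x$. By that lemma, the expectation of $y(X_x)$ does not decrease. Averaging over the other pass sets shows that $Z$ does not decrease in conditional expectation.

**The endpoints.** Initially $Z=\mathbb E[z(K_v(C))]$. At the end, each $j\in D$ has come to $v$ from $S_j$ along a path whose other nodes all adopted $j$. So $D\subseteq K_v(X)$ for every value of the pass sets, and $Z\le z(D)$. This proves (1). $\square$

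We will use *nested* pass sets $C_x=\{j:\xi_x\le q_j\}$, where the $\xi_x$ are independent and uniform on $[0,1]$. The matching lower bound is simpler.

**Lemma 2.** *Assume pure competition. Let $S=\bigcup_jS_j$, and suppose every allocated item has $q_j\ge q$ and $u_j\ge u$. Then $\rho(\mathcal S)\ge u\,\sigma_q(S)$.*

*Proof.* Fix the live edges, and reveal a user's tastes when she first receives an offer. Let $j(v)$ be the lowest-numbered item in the first offer to $v$. It is determined before her tastes are revealed. Her final utility is at least $\mathcal U_v(j(v))^+$, whose conditional mean is at least $u$.

Say that $v$ relays if $\mathcal N_v(j(v))$ lies in the top $q$-fraction of its distribution. Use fresh coins for users who receive no offer. The relay indicators are then independent, each with probability $q$.

A relaying user who receives an offer adopts something, because $q\le q_{j(v)}$. So every node counted by $\sigma_q(S)$ receives an offer. $\square$

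**Corollary 1.** *Under pure competition with $q_j=q$ for all $j$,*
$$u_{\min}\,\sigma_q(S)\le\rho(\mathcal S)\le u_{\max}\,\sigma_q(S).$$

*Proof.* The lower bound is Lemma 2. Each nested pass set is $[m]$ with probability $q$ and empty otherwise. Hence $\sum_v\Pr[K_v(C)\neq\emptyset]=\sigma_q(S)$, and Theorem 1 gives the upper bound. $\square$

### 4.2 Hardness under competition

Items are *identical* if they have the same mean utility and the same noise distribution. In both of our reductions the network is acyclic and every edge has probability 1.

**Theorem 2.** *Fix $m\ge2$ identical items. The following factors are NP-hard, even with equal budgets.*

*(a) The factor $u_{\max}/(4u_{\min})$, under pure competition with acceptance probability $q\in(0,1)$.*

*(b) The factor $m/11$, under capacity 2 with mean utility zero and standard Gaussian noise. The same holds for the monotone submodular valuation $\mathcal V(T)=\Lambda\min(|T|,2)$ with all prices $\Lambda$, for a large enough constant $\Lambda=\Lambda(m)$.*

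We treat the capacities $d=1$ and $d=2$ together, and write $u=u_{\min}$. Fix a small $\eta>0$ and an integer $w$ with $m(1-q)^w\le\eta$.

**The switch.** A *chain* of width $W$ and length $L$ has $L$ layers of $W$ nodes, with all edges from each layer to the next. Its *output* is the set of items adopted in its last layer.

A *switch* is attached to $mw$ *own inputs* and any number of *rival inputs*. Inputs have no incoming edges, so they adopt only at time 1. The switch consists of:

- a *funnel*, which is a chain of width $W$ and length $L$ whose first layer has edges from all rival inputs;
- for each own input a *lane*, which is a chain of width $W$ and length $2L+1$ whose first layer has edges from that input;
- all edges from the last layer of the funnel to the last $L$ layers of every lane.

**Lemma 3.** *There are constants $W$ and $L$ such that, if the switch contains no seed, then whatever the inputs adopt, the following all hold with probability at least $1-\eta$.*

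1. *The funnel outputs at most $d$ items.*
2. *If the rival inputs together adopt at least $d$ distinct items, then every item output by a lane is output by the funnel.*
3. *If the rival inputs adopt nothing, then each lane whose input adopts exactly one item outputs that item.*

*Proof.* Put
$$q'=q-\frac{q^{d+1}}{d+1},\qquad\alpha=(1-q)^W,\qquad\beta=(1-q')^W,\qquad L=\lceil(\alpha\beta)^{-1/2}\rceil.$$
As $W\to\infty$, we have $L\alpha\to0$ and $L\beta\to\infty$.

Let $Y_0$ be the set adopted by the rival inputs, and $Y_i$ the set adopted in layer $i$ of the funnel. Each node of that layer is offered $Y_{i-1}$ all at once.

*Part 1.* Suppose $|Y_{i-1}|>d$, and fix $j\in Y_{i-1}$ and $d$ other members. With probability $q^{d+1}/(d+1)$, a node finds all of them acceptable and ranks $j$ last among them. So it adopts $j$ with probability at most $q'$, and $Y_i\ne Y_{i-1}$ with probability at least $\beta$. The set shrinks at most $m$ times, so $\Pr[|Y_L|>d]\le m/(L\beta)$.

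*Part 2.* Suppose $|Y_{i-1}|\ge d$. Fix $Y'\subset Y_{i-1}$ of size $d-1$ and an item $j\in Y_{i-1}\setminus Y'$. A node that finds $j$ acceptable adopts something outside $Y'$. Hence $|Y_i|<d$ has probability at most $m^{d-1}\alpha$. With Part 1, the funnel outputs exactly $d$ items with probability $1-o(1)$.

These items reach the last $L$ layers of each lane at time $L+2$. Any other item $j$ arrives there at time $L+3$ or later. A node there can adopt $j$ only if it finds $j$ acceptable and rejects one of the $d$ funnel items. This has probability $q(1-q^d)\le q'$. So $j$ passes these layers with probability at most $(1-\beta)^L=o(1)$.

*Part 3.* A lone item is lost in a lane with probability at most $(2L+1)\alpha$.

A union bound over the constantly many lanes and items completes the proof. $\square$

*Proof of Theorem 2.* By [11, 12], for every $\eta>0$ it is NP-hard to distinguish the following two cases for a graph $H$ on $N$ vertices:

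- YES: $H$ has an independent set of size at least $0.29N$.
- NO: every independent set of $H$ has size at most $\eta N$.

**The network.** Each vertex $g$ of $H$ gets a *site* of $mw$ nodes and $Q$ *modules*. A module consists of a switch, a *terminal* described below, and an *audience* of $Q$ nodes without outgoing edges. The own inputs of the switch are the site of $g$. Its rival inputs are the sites of the neighbors of $g$.

**Budgets.** Every item has budget $wN$. At most an $mw/Q$ fraction of the modules can therefore contain a seed.

We measure welfare per audience node, dividing by $NQ^2$. Every node has expected utility at most $mu$, and switches and terminals have constant size. So non-audience nodes and modules containing a seed contribute $O(1/Q)$. We choose $Q$ last, large enough to make this negligible.

Let $Y$ be the union of the lane outputs of a module. Call the module *full* if each lane outputs at most one item and each item is output by between 1 and $w$ lanes.

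**Claim 1.** *In a YES-instance, some allocation on the sites makes each of a $0.29$ fraction of the modules full with probability at least $1-2\eta$. In a NO-instance, under any allocation, the probability that a uniformly random module has no seed and has $|Y|>2d-1$ is at most $2\eta$.*

*Proof.* In a YES-instance, seed the sites of a large independent set, giving each item to $w$ nodes and each node one item. The choice of $w$ and Lemma 3(3) give the claim.

In a NO-instance, call $g$ *active* if its site adopts at least $d$ distinct items. In every outcome, the active vertices with no active neighbor are independent in $H$. They therefore make up at most an $\eta$ fraction.

Consider a module without seeds at any other vertex $g$, and assume the conclusions of Lemma 3. If $g$ has an active neighbor, then $|Y|\le d$. If $g$ is inactive, then $|Y|\le(d-1)+d$. $\square$

**Part (a).** The terminal consists of all edges from the last layers of the lanes to the audience. The audience of a full module is offered all $m$ items at the same time.

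Welfare per audience node is thus at least $0.29(1-2\eta)u_{\max}$ in a YES-instance. In a NO-instance it is at most $u+2\eta u_{\max}+O(1/Q)$. For small $\eta$ and large $Q$, the ratio exceeds $u_{\max}/(4u)$.

**Part (b).** Now $q=1/2$. The terminal is a complete binary tree of height $\ell$, directed toward its root, and the root has an edge to every audience node. For each lane and each leaf there is a private path of $h$ nodes leading to that leaf. Its first node has edges from the lane's last layer.

Condition on the lane outputs of a module without seeds. Say that $j$ *reaches* a tree node if some path to that node starts at the first node of a private path whose lane outputs $j$, and all earlier nodes on the path find $j$ acceptable. These events are independent for different items.

Let $x_t=x_t^{(j)}$ be the probability that $j$ reaches a given node of height $t$. Then $x_{t+1}=x_t-x_t^2/4$. If $x_0>0$, this gives $1/x_{t+1}=1/x_t+1/(4-x_t)$, and hence
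$$x_\ell\le4/\ell,\qquad\lim_{\ell\to\infty}\ell x_\ell=4,\qquad\sum_tx_t^2\le4x_0.\tag{2}$$

*NO-instance.* The root can adopt $j$ only if $j$ reaches it and is acceptable to it. This has probability at most $2/\ell$ for $j\in Y$, and zero otherwise. Welfare per audience node is therefore at most
$$(3+2\eta m)\frac{2u}{\ell}+O(1/Q).$$

*YES-instance.* In a full module, $2^{-h}\le x_0^{(j)}\le w2^{-h}$ for every $j$. Condition on all tastes for $j$ in the terminal. Suppose $j$ reaches the root and is acceptable to it, and fix a path that witnesses this.

The private part of this path is offered only $j$. A tree node on it adopts $j$ when offered, unless two other items reach that node. By independence, Cauchy–Schwarz and (2), this happens somewhere on the path with probability at most
$$\sum_{i<i'}\sum_tx^{(i)}_tx^{(i')}_t\le2m^2w2^{-h}.$$
Choose $h$ to make this at most $\eta$. Then choose $\ell$ so that $x_\ell\ge(1-\eta)4/\ell$ whenever $x_0\ge2^{-h}$, which is possible because the recursion is monotone.

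The root now adopts each item with probability at least $(1-\eta)^2\,2/\ell$. It holds at most two items, so each audience node gains $u$ in expectation from each of them. Welfare per audience node is at least
$$0.29(1-2\eta)(1-\eta)^2\,m\,\frac{2u}{\ell}.$$
Since $0.29/3>1/11$, the ratio exceeds $m/11$ for small $\eta$ and large $Q$.

**A finite valuation.** Let $\mathcal V(T)=\Lambda\min(|T|,2)$, with all prices $\Lambda$. By (F1), a user whose tastes are all below $\Lambda$ behaves exactly as with capacity 2.

Choose $\Lambda$ so that this holds throughout the switch and terminal of a module with probability at least $1-\eta/\ell$. We never used a capacity limit at sites or audiences. So both bounds change by at most $\eta mu/\ell$, and the gap remains. $\square$

### 4.3 Hardness when one item is boosted

**Theorem 3.** *There is an absolute constant $c>0$ such that the factor $n^c$ is NP-hard in each of the following settings, with the valuation, noise and prices all fixed.*

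*(a) The valuation is any that is not boost-free, the noise is $N(0,s^2)$ for any $s>0$, and the prices are suitably chosen and may be negative.*

*(b) The valuation is any that is supermodular and not additive, the noise distributions have full support on $\mathbb R$, and the prices are suitably chosen and positive.*

We need a gadget that distinguishes two probabilities. A set of nodes *crosses* a disjoint union of chains if it meets every layer of one of them. The first layers are the *entries* and the last layers are the *exits*.

**Lemma 4.** *Fix $0<p<p'<1$. For small $\eta>0$ there is a union of chains with $\operatorname{polylog}(1/\eta)$ nodes, called a $(p,p')$-filter, with the following property. A set containing each node independently with probability at least $p'$ crosses it with probability at least $1-\eta$. If the probability is at most $p$, the set crosses with probability at most $\eta$.*

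*Proof.* Take $r=\lceil\log_2(1/\eta)\rceil$ chains of width $W$ and length $L=\lfloor\frac12(1-p')^{-W}\rfloor$. At probability $p'$, each chain is crossed with probability at least $1/2$.

At probability $p$, each is crossed with probability at most $\exp(-\theta^W/4)$, where $\theta=(1-p)/(1-p')>1$. This is below $\eta/r$ for some $W=O(\log\log(1/\eta))$. $\square$

*Proof of Theorem 3.*

**Value, price and utility.** In both cases there are a nonempty set $A$ and an item $a\notin A$ with
$$\delta=\mathcal V(A+a)-\mathcal V(A)-\mathcal V(a)>0.$$
All other items get budget zero. For $j\in A+a$, let $\mu_j^-$ and $\mu_j^+$ be the least and greatest marginal mean utility of $j$ within $A+a$. Call a user $v$:

- *open to $j$* if $\mathcal N_v(j)+\mu_j^+>0$, which has probability $q_j^+$;
- *eager for $j$* if $\mathcal N_v(j)+\mu_j^->0$, which has probability $q_j^-$;
- *persuadable* if she is eager for $a$, or if she is eager for all of $A$ and $\mathcal U_v(a)+\delta>0$, which has probability $q^*$.

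By (F1), a user adopts only items she is open to. By (F2), she adopts every offered item she is eager for. Also by (F2), a persuadable user adopts $a$ once all of $A+a$ has been offered, in any order.

All these probabilities lie in $(0,1)$. We choose prices so that
$$\max_{j\in A}q_j^+<q_a^-\qquad\text{and}\qquad q_a<q^*.\tag{3}$$

In case (b), supermodularity gives $q_a^-=q_a$, and full support then gives $q^*>q_a$. Fix any positive price for $a$. High enough prices on $A$ give the first inequality.

In case (a), let $J$ bound all the numbers $|\mathcal V(T+j)-\mathcal V(T)-\mathcal V(j)|$. Set prices so that $\bar{\mathcal U}(a)=x$ and $\bar{\mathcal U}(j)=x-2J-1$ for $j\in A$. Then $\mu_j^+<\mu_a^-$, which gives the first inequality. Writing $\tau(y)=\Pr[N(0,s^2)\le-y]$, we have
$$1-q^*\le\tau(x+\delta)+|A|\,\tau(x-J)\,\tau(x-3J-1)=o(\tau(x))\quad\text{as }x\to\infty.$$
Since $1-q_a=\tau(x)$, a large $x$ gives the second inequality.

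**The source problem.** Choose $w$ so that, among $w$ users, one is eager for all of $A$ with probability at least $0.9$. Put $\kappa=|A|w$ and $\gamma=1/(8(16\kappa)^2)$.

A Label Cover instance is a $\Delta$-regular bipartite multigraph with $N$ vertices and $M$ edges. Each edge has a nonempty set of allowed pairs of labels from an alphabet $\Sigma$. For constants $\Delta$ and $\Sigma$ depending on $\gamma$, it is NP-hard to tell whether some labeling satisfies every edge (YES) or none satisfies more than $\gamma M$ edges (NO) [2, 18, 8]. The usual biregular instances are made regular by cloning each vertex as many times as its degree, which preserves their value. We assume $M$ is large.

There are an absolute constant $D\ge4$ and efficiently constructible $D$-regular expanders on $M$ points with the following property. At most a $2^{1-t}$ fraction of the walks with $t$ points stay inside any given set of at most $M/4$ points [7, 9].

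Identify the points with the edges of the instance, and put $t=\lceil\log_2M\rceil$. The number $R=MD^{t-1}$ of walks satisfies $M^2\le R\le M^{1+\log_2D}$.

**The network.** Take $\eta=M^{-2}$. By (3) we can define a *gate* as a $(q_a,q^*)$-filter and a *sieve* as a $(\max_{j\in A}q_j^+,\,q_a^-)$-filter. Connecting two parts in series means adding all edges from the exits of the first to the entries of the second.

There is one root node, and a site of $w$ nodes for each pair (vertex, label). Each walk has its own *track*. A track connects in series a sieve fed by the root, one *stage* for each edge of the walk, and an audience of $M$ nodes.

The stage for an edge $gg'$ has one parallel branch for each allowed pair $(\lambda,\lambda')$:
$$\text{gate for }(g,\lambda)\ \to\ \text{sieve}\ \to\ \text{gate for }(g',\lambda')\ \to\ \text{sieve}.$$
Every node of a gate also has edges from all nodes of its site.

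**Budgets.** We set $b_a=1$ and $b_j=wN$ for $j\in A$.

**Claim 2.** *In a YES-instance, $\mathrm{OPT}=\Omega(RM^{0.69})$.*

*Proof.* Seed $a$ at the root. Seed all of $A$ at every node of the sites chosen by a satisfying labeling. Fix a track, and in each stage follow the branch given by the labeling. With probability at least $q_a\,0.9^{2t}(1-(4t+1)\eta)$, all of the following hold:

- the root finds $a$ acceptable;
- each site on this route has a node eager for all of $A$;
- each gate on the route is crossed by persuadable users;
- each sieve on the route is crossed by users eager for $a$.

Then $a$ is offered to the audience. An audience node $v$ ends with utility at least $(\mathcal N_v(a)+\mu_a^-)^+$, whose mean is a positive constant. The claim follows from $\log_20.81>-0.31$. $\square$

**Claim 3.** *In a NO-instance, $\mathrm{OPT}\le R\operatorname{polylog}M$.*

*Proof.* Fix an allocation. Call a site *stocked* if it contains a seed of an item of $A$. Call an edge *covered* if both sites of one of its allowed pairs are stocked.

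At most $\kappa N$ sites are stocked. So at most $M/8$ edges touch a vertex with more than $16\kappa$ stocked sites. Give every other vertex a random stocked label, if it has one. This shows that at most $(16\kappa)^2\gamma M=M/8$ further edges are covered. In total, at most $M/4$ edges are covered.

Call a track *exceptional* if it contains a seed, or is attached to a site containing the seed of $a$, or has only covered edges. These make up a fraction of at most
$$\frac{1+\kappa N}{R}+\frac{t\Delta}{M}+\frac2M=O(t/M).$$

Consider any other track. With probability $1-O(t\eta)$, no sieve is crossed by the users open to $j$, for any $j\in A$, and no gate is crossed by the users who find $a$ acceptable. On this event, no item of $A$ leaves a sieve.

Take a stage whose edge is not covered. Each of its branches has a gate whose site is not stocked. That gate is offered nothing but $a$, and only through its entries. So $a$ does not leave it. Since $a$ cannot enter the track further on, the audience is offered nothing.

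Audiences therefore contribute $O(RM\cdot t/M)$ in total. There are $R\operatorname{polylog}M$ other nodes, each of bounded expected utility. $\square$

For large $M$ the gap exceeds $\sqrt M$, and $n\le M^{3+\log_2D}$. The theorem follows with $c=1/(6+2\log_2D)$. $\square$

## 5. Approximation Algorithms

Our algorithms take the numbers $q_j$ and $u_j$ as input. They run in randomized polynomial time and succeed with high probability.

**Maximizing $\sigma_q$.** Sample an RR set by starting at a uniformly random node and moving backward along live edges into relaying nodes only. Then $\sigma_q(S)$ is $n$ times the probability that $S$ meets this set.

Since $\sigma_q(S)\ge1$ for $S\ne\emptyset$, polynomially many samples estimate all values within $1\pm\epsilon$. Greedy coverage then gives a $(1-1/e-\epsilon)$-approximation to
$$\sigma_q^*(k)=\max_{|S|\le k}\sigma_q(S).$$
The same holds on top of a fixed seed set [6, 17].

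### 5.1 TierGRD algorithm

Assume pure competition. Discard items with $b_j=0$ or $q_j=0$, and sort the rest so that $q_1\ge\dots\ge q_m$. Put
$$B=\sum_jb_j,\qquad\underline u_i=\min_{j\le i}u_j,\qquad\Gamma=\max_i\frac{F(\{i,\dots,m\})}{\underline u_i}.$$
Always $\Gamma\le u_{\max}/u_{\min}$, and Corollary 2 shows that it can be far smaller.

List $B$ *tokens*: first $b_1$ copies of item 1, then $b_2$ copies of item 2, and so on. Let $i(k)$ be the item of the $k$-th token.

**Algorithm 1: TierGRD**

1. For each $k\in\{b_1,2b_1,4b_1,\dots\}$ with $k\le B$, greedily choose a set $S^k$ of $\min(k,n)$ nodes for $\sigma_{q_{i(k)}}$.
2. Select the $k$ with the largest estimated *score* $\underline u_{i(k)}\,\sigma_{q_{i(k)}}(S^k)$.
3. Give the first $|S^k|$ tokens to the nodes of $S^k$, one each.

**Theorem 4.** *Under pure competition, TierGRD returns an allocation of welfare at least*
$$\frac{1-1/e-\epsilon}{\Gamma\,\big(2+\log_2(B/b_1)\big)}\cdot\mathrm{OPT}.$$

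*Proof.* By Lemma 2, the welfare of each candidate is at least its score. With suitable sampling accuracy, the returned welfare is therefore at least $(1-1/e-\epsilon)\Psi$, where
$$\Psi=\max_k\ \underline u_{i(k)}\,\sigma^*_{q_{i(k)}}(k).$$

To bound OPT, match the (node, item) pairs of an optimal allocation to distinct tokens of the same items. Split the tokens into blocks. The first $b_1$ tokens form a block with parameter $k=b_1$. For each candidate $k$, the tokens in positions $(k,2k]$ form a block with parameter $k$.

There are at most $2+\log_2(B/b_1)$ blocks. A block with parameter $k$ has at most $k$ seeds, and its items lie in $\{i(k),\dots,m\}$.

Apply Theorem 1 with nested pass sets. Since $F$ is subadditive, $F(K_v(C))$ is at most the sum, over blocks, of $F$ on the items that arrive from that block.

An item arrives at $v$ from a block with parameter $k$ only along a live path whose other nodes have $\xi_x\le q_{i(k)}$. The expected number of such nodes $v$ is at most $\sigma^*_{q_{i(k)}}(k)$. So the block contributes at most
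$$F(\{i(k),\dots,m\})\,\sigma^*_{q_{i(k)}}(k)\le\Gamma\Psi.$$
Summing over the blocks proves the theorem. $\square$

**Corollary 2.** *Suppose $m\ge2$ purely competing items have nonnegative mean utilities and a common noise distribution. For Gaussian noise, TierGRD approximates within factor $O(\sqrt{\log m}\,\log(2B/b_1))$, which is $O(\log^{3/2}m)$ for equal budgets. For centered Gumbel or logistic noise, $\sqrt{\log m}$ is replaced by $\log m$.*

*Proof.* Sort the items by decreasing mean utility, which also sorts the $q_j$ and the $u_j$. Let $N_1,\dots,N_m$ be independent copies of the noise. Then
$$F(\{i,\dots,m\})\le\bar{\mathcal U}(i)+\mathbb E\max_jN_j^+,\qquad\underline u_i=u_i\ge\max\{\bar{\mathcal U}(i),\ \mathbb EN_1^+\}.$$
Hence $\Gamma\le1+\mathbb E[\max_jN_j^+]/\mathbb E[N_1^+]$. This does not depend on the scale of the noise. It is $O(\sqrt{\log m})$ for Gaussian tails and $O(\log m)$ for exponential tails. $\square$

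### 5.2 Equal acceptance probabilities

**Theorem 5.** *Under pure competition with $q_j=q$ for all $j$, welfare $\frac{u_{\min}}{u_{\max}}(1-1/e-\epsilon)\,\mathrm{OPT}$ is achievable, even if the seeds of some items are fixed in advance.*

*Proof.* Let $S^P$ be the fixed seeds, and let $k$ be the total budget of the other items. Greedily choose $\min(k,n)$ nodes $S$ for $\sigma_q(\,\cdot\cup S^P)$, and give each one token. If $S^*$ is the set of new seeds in an optimal allocation, Corollary 1 gives
$$\rho\ge u_{\min}\sigma_q(S\cup S^P)\ge u_{\min}(1-1/e-\epsilon)\,\sigma_q(S^*\cup S^P)\ge\frac{u_{\min}}{u_{\max}}(1-1/e-\epsilon)\,\mathrm{OPT}.\qquad\square$$

### 5.3 Boost-free valuations

**Theorem 6.** *For a boost-free valuation with any prices, and also under any capacity $d$, welfare $\frac1m(1-1/e-\epsilon)\,\mathrm{OPT}$ is achievable.*

*Proof.* By (F1), a user who adopts $j$ as part of $T$ has
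$$\mathcal U_v(j)\ge\mathcal U_v(T)-\mathcal U_v(T-j)>0.$$
So $j$ travels only through users who find it acceptable. Also $\mathcal U_v(T)\le\sum_{j\in T}\mathcal U_v(j)$. Hence
$$\rho(\mathcal S)\le\sum_ju_j\,\sigma_{q_j}(S_j),$$
and the $j$-th term is exactly the welfare of allocating $j$ alone. As in MaxGRD [4], optimize each term separately and allocate only the best item. $\square$

**Corollary 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no fixed seeds, and Gaussian noise of a common positive variance.*

1. *For $m$ identical items of mean utility zero, the best achievable factor is $\Theta(\sqrt{\log m})$ under capacity 1 and $\Theta(m)$ under capacity 2.*
2. *A fixed valuation admits a constant factor for every price vector, negative prices included, if and only if it is boost-free.*

*Proof.* Under capacity 1, $u_{\max}/u_{\min}=\Theta(\sqrt{\log m})$. Part 1 then follows from Theorems 2, 5 and 6. Part 2 follows from Theorems 3 and 6. $\square$

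## 6. Conclusions and Future Work

With personal tastes, welfare maximization splits into three cases. Under pure competition, Theorem 1 reduces it to single-item coverage problems. Under partial competition, one cannot in general do better, up to a constant, than promoting a single item. Once one item raises the value of another above its standalone value, some prices make the problem polynomially hard.

Several questions remain. We have not shown that the factor $\log(B/b_1)$ in Theorem 4 is necessary. Our guarantee with fixed seeds requires equal acceptance probabilities. Theorem 3 classifies valuations, and does not say exactly which prices are hard. Finally, Theorem 1 uses independence of a user's tastes across items. It would be useful to extend it to correlated tastes, and to find algorithms for noise with both a shared and a personal part.
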